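# Sharp limits to minimax covariance estimation under subgroups of lower triangular matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p\times p$ normal covariance matrix is estimated under the Stein loss from a Wishart matrix with $n\ge p$ degrees of freedom. We show that an estimator invariant under a closed subgroup of codimension $q\ge1$ in the lower triangular group can nowhere improve on the James–Stein risk by more than $Cq/(n-p+\sqrt q)$. For $q$ above an absolute constant, this order is attained by minimax estimators for suitable subgroups. For each closed normal subgroup contained in the commutator subgroup, we find the exact largest improvement. We also construct an exactly minimax estimator that attains it at a prescribed matrix, up to a factor tending to one as $p\to\infty$, uniformly in $n\ge p$. Each step down the derived series asymptotically doubles the largest improvement, as long as the number $l$ of steps satisfies $2^l=o(p)$.

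*AMS subject classifications:* primary 62C20; secondary 62H12.

*Keywords:* Commutator subgroup, Covariance matrix, Derived series, Fisher information, Stein's loss, Wishart distribution.

## 1. Introduction

Suppose that $S$ has the Wishart distribution $W_p(n,\Sigma)$, where $n\ge p$ and $\Sigma$ is positive definite. An estimator $\delta=\delta(S)$, with positive definite values, is judged by the risk $R(\delta,\Sigma)$ of the Stein loss
$$L(\delta,\Sigma)=\operatorname{tr}\Sigma^{-1}\delta-\log|\Sigma^{-1}\delta|-p .$$
Write $\mathcal T^+$ for the group of lower triangular matrices with positive diagonal, and let $S=TT^t$ with $T\in\mathcal T^+$. Put
$$a_j=n-j+1,\qquad d_j=n+p-2j+1,\qquad D=\operatorname{diag}(d_1,\dots,d_p),$$
so that $a_j\le d_j\le 2a_j$. The estimator $\delta^{JS}=TD^{-1}T^t$ of James and Stein [7] is minimax and has constant risk, denoted by $r_{n,p}$. See [10] for a review.

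Improving on $\delta^{JS}$ requires giving up some invariance under $\mathcal T^+$. One approach uses the orthogonal group instead [13,5,11], and risk benchmarks for that group are studied in [8,16]. Tsukuma [14] took another approach. He retained invariance under the commutator subgroup $\mathcal T^{(1)}$, which consists of the unit lower triangular matrices, and found estimators dominating $\delta^{JS}$. Quadratic loss and the precision matrix are treated in [15]. To our knowledge, the size of the improvement available under subgroups of $\mathcal T^+$ has not been determined.

For a closed subgroup $\mathcal H$ of $\mathcal T^+$, call $\delta$ *$\mathcal H$-invariant* if $\delta(hSh^t)=h\delta(S)h^t$ for all $h\in\mathcal H$. Define the *gain* $G(\delta,\Sigma)=r_{n,p}-R(\delta,\Sigma)$, and let
$$\begin{aligned}\Delta(\mathcal H,\Sigma)&=\sup\{G(\delta,\Sigma):\delta\text{ is }\mathcal H\text{-invariant}\},\\ \Delta^*(\mathcal H,\Sigma)&=\sup\{G(\delta,\Sigma):\delta\text{ is }\mathcal H\text{-invariant and minimax}\}.\end{aligned}$$
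In both suprema the estimator may be designed for the matrix $\Sigma$. In the second it must also have nonnegative gain at every other matrix.

Section 2 expresses $\Delta$ through a conditional expectation. Section 3 proves that, if $\mathcal H$ has codimension $q\ge 1$, every $\mathcal H$-invariant estimator satisfies
$$R(\delta,\Sigma)\ge r_{n,p}-\frac{Cq}{n-p+\sqrt q}\quad\text{for all }\Sigma. \tag{1.1}$$
Section 4 evaluates $\Delta$ for the closed subgroups of $\mathcal T^{(1)}$ that are normal in $\mathcal T^+$. Section 5 proves that $\Delta^*/\Delta\to1$ as $p\to\infty$, uniformly over these subgroups and over $n\ge p$. It also shows that the order in (1.1) cannot be improved for $q$ above an absolute constant. Section 6 gives concluding remarks.

As an illustration, let $\mathcal T^{(l)}$ be the $l$th derived subgroup of $\mathcal T^+$ and put $k=2^{l-1}$. If $k/p\to0$, then, uniformly in $n\ge p$ and $\Sigma$,
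$$\Delta^*(\mathcal T^{(l)},\Sigma)\sim\Delta(\mathcal T^{(l)},\Sigma)\sim k\left\{\frac14\log\frac{n+p+k}{n-p+k}+\frac{p}{2(n+p+k)}\right\}. \tag{1.2}$$
When $n=p$, the largest gain under the commutator subgroup is therefore asymptotic to $\frac14\log p$, whereas $r_{n,p}$ has order $p$.

## 2. Invariant estimators under a subgroup

The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes two-sided bounds with such constants. We use the Frobenius norm $\|\cdot\|$, its inner product $\langle\cdot,\cdot\rangle$, and the Löwner order $\preceq$.

Let $\Sigma=\Gamma\Gamma^t$ with $\Gamma=(\gamma_{ij})\in\mathcal T^+$, and put $Z=\Gamma^{-1}T$. By the Bartlett decomposition, the entries of $Z$ are independent, with $z_{jj}^2\sim\chi^2_{a_j}$ and $z_{ij}\sim N(0,1)$ for $i>j$. Hence $M=D^{-1/2}Z^tZD^{-1/2}$ has mean $I$.

Every estimator can be written as
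$$\delta_U=TD^{-1/2}U(T)D^{-1/2}T^t$$
with $U$ positive definite. It is $\mathcal H$-invariant exactly when $U(hT)=U(T)$ for all $h\in\mathcal H$. Its gain is
$$G(\delta_U,\Sigma)=-E\,\ell(U,M),\qquad \ell(U,A)=\operatorname{tr}(U-I)A-\log|U|. \tag{2.1}$$
The function $\ell$ is convex in $U$ and affine in $A$. With $\rho(x)=x-1-\log x$, its minimum over $U$ is $-\operatorname{tr}\rho(A)$, attained at $U=A^{-1}$.

Let $\mathcal F_{\mathcal H}$ be the $\sigma$-field of Borel events concerning $Z$ that are invariant under $Z\mapsto hZ$, $h\in\mathcal H$. The following is the usual conditional description of a best invariant rule; compare [6].

**Lemma 2.1.** *We have $\Delta(\mathcal H,\Gamma\Gamma^t)=\Delta(\Gamma^{-1}\mathcal H\Gamma,I)$, and likewise for $\Delta^*$. If $\bar M=E[M\mid\mathcal F_{\mathcal H}]$, then*
$$\Delta(\mathcal H,I)=E\operatorname{tr}\rho(\bar M)=-E\log|\bar M| .$$

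**Proof.** For the first assertion, replace $\delta(S)$ by $\Gamma^{-1}\delta(\Gamma S\Gamma^t)\Gamma^{-t}$. At $\Sigma=I$, an invariant $U$ is $\mathcal F_{\mathcal H}$-measurable, so its gain is $-E\ell(U,\bar M)$. This is maximized by $U=\bar M^{-1}$. Finally, $E\operatorname{tr}\bar M=p$. ∎

Small eigenvalues will be handled by truncation. For $K\ge1$ define
$$f_K(x)=\min(1/x,K),\qquad \phi_K(x)=\rho(Kx)1_{\{x<1/K\}},\qquad \rho_K=\rho-\phi_K .$$
The function $\phi_K$ is convex and nonincreasing. Also $\rho_K'=1-f_K$ and $\ell(f_K(A),A)=-\operatorname{tr}\rho_K(A)$. We have
$$0\le\rho_K(x)\le\tfrac K2(x-1)^2,\qquad x\rho_K'(x)^2\le2K\rho_K(x). \tag{2.2}$$
The first bound follows from $|\rho_K'(x)|\le K|x-1|$. For $x\ge1/K$, the second follows from $\rho(x)\ge(x-1)^2/\{2\max(x,1)\}$. It extends to $x<1/K$ because there its left side increases and its right side decreases.

We use two published inequalities.

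**(F1)** If $f$ is a $b$-Lipschitz function of a standard normal vector, then $\operatorname{Var}f\le b^2$ and $Ee^{t(f-Ef)}\le e^{t^2b^2/2}$ for real $t$ [2, Theorems 3.20 and 5.5].

**(F2)** If $a\ge s$ and $\lambda_{\min}$ is the smallest eigenvalue of a $W_s(a,I)$ matrix, then $P(\sqrt{\lambda_{\min}}\le\sqrt a-\sqrt s-t)\le e^{-t^2/2}$ for $t>0$ [3, Theorem II.13].

## 3. A lower bound for the risk

Fix a closed subgroup $\mathcal H$ of codimension $q\ge1$ in $\mathcal T^+$. For an interval $J\subset\{1,\dots,p\}$, let $J'$ be the set of indices larger than those in $J$, and put
$$\mathcal H_J=\{h\in\mathcal H:h_{J'J'}=I\}.$$
In this section a bar denotes conditional expectation given $\mathcal F_{\mathcal H_J}$.

The next lemma is a Fisher information bound, in the spirit of the Li–Yau inequality [9]. Its proof writes the information as a sum of second derivatives, of which all but at most $q$ vanish.

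**Lemma 3.1.** *With $d=\min_{j\in J}d_j$,*
$$E\|\bar M_{JJ}-I\|^2\le\frac{2q}{d}\Big(1+2\sqrt{|J|/d}\Big)^2,\qquad E\|\bar Z_{J'J}\|^2\le q .$$

**Proof.** *Step 1: the conditional distribution.* With respect to the right Haar measure $\nu(dz)=\prod_j z_{jj}^{-(p-j+1)}dz$, the density of $Z$ is
$$\varphi(z)\propto e^{-\|z\|^2/2}\prod_j z_{jj}^{d_j}.$$
Define the character $\chi$ by $\nu(h\,\cdot)=\chi(h)\nu(\cdot)$. Let $dh$ be left Haar measure on $\mathcal H_J$, with modular function $\chi_0$, and set
$$F(z)=\int_{\mathcal H_J}\varphi(hz)\chi(h)\,dh .$$
For a compact set $\mathcal K\subset\mathcal T^+$, we have $\int_{\mathcal K}F\,d\nu=E\int1_{\mathcal K}(h^{-1}Z)\,dh$. This is at most the Haar measure of $\mathcal H_J\cap\mathcal K\mathcal K^{-1}$, so $F$ is finite almost everywhere. Apart from the factor $\prod z_{jj}^{d_j}$, $F$ is the Laplace transform at $zz^t$ of a measure on positive definite matrices. By monotonicity it is finite everywhere, and it can be differentiated under the integral sign.

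We recall the quotient formula (compare [1])
$$\bar\psi(z)=F(z)^{-1}\int\psi(hz)\varphi(hz)\chi(h)\,dh. \tag{3.1}$$
To verify it, note that
$$F(hz)=F(z)/\{\chi(h)\chi_0(h)\}. \tag{3.2}$$
The integral in (3.1) transforms in the same way, so the ratio is invariant. Moreover, (3.2) gives $\int(\varphi/F)(h^{-1}z)\,dh=1$. Fubini's theorem then shows that the ratio and $\psi$ have equal expectations on every invariant event.

*Step 2: two families of flows.* We consider flows $z\mapsto z\exp(tX_B)$ indexed by a matrix $B$, and write $\partial_B$ for differentiation at $t=0$. In each case below, direct differentiation gives
$$\partial_B\log\varphi=-\langle s,B\rangle,\qquad\partial_B^2\log\varphi=-Q(B).$$

(a) Let $B$ be symmetric and supported on $J\times J$. Let $\hat B$ be the lower triangular matrix with $\hat B+\hat B^t=2B$, and put $X_B=D^{-1/2}\hat BD^{-1/2}$. Then $s=M_{JJ}-I$ and $Q(B)=2\operatorname{tr}M\hat BD^{-1}B$.

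(b) Let $B$ be supported on $J'\times J$, and put $X_B=z^{-1}B$. The flow is $z\mapsto z+tB$. Then $s=Z_{J'J}$ and $Q(B)=\|B\|^2$.

Both flows preserve $\nu$ and commute with left multiplication by $\mathcal H_J$. Thus (3.1) yields
$$-\partial_B\log F=\langle\bar s,B\rangle,\qquad -\partial_B^2\log F=\bar Q(B)-\operatorname{Var}(\langle s,B\rangle\mid\mathcal F_{\mathcal H_J}). \tag{3.3}$$
The function $\langle\bar s,B\rangle\varphi$ and its derivative along the flow are $\nu$-integrable. Since the flow preserves $\nu$, that derivative integrates to zero. Summing over an orthonormal basis $(B_\alpha)$ gives
$$E\|\bar s\|^2=-E\sum_\alpha\partial_{B_\alpha}^2\log F. \tag{3.4}$$

*Step 3: choice of basis.* At a fixed $z$, the sum in (3.4) is the trace of a quadratic form, so we may compute it in a basis depending on $z$. The matrices $B$ for which $zX_Bz^{-1}$ belongs to the Lie algebra of $\mathcal H$ form a subspace of codimension $q'\le q$. The $J'\times J'$ block of $zX_Bz^{-1}$ is zero. For $B$ in this subspace we therefore have $z\exp(tX_B)=h_tz$, where $(h_t)$ is a one-parameter subgroup of $\mathcal H_J$. By (3.2), $\log F(h_tz)$ is affine in $t$, so $\partial_B^2\log F(z)=0$.

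Choose $B_1,\dots,B_{q'}$ to be an orthonormal basis of the orthogonal complement. By (3.3),
$$-\sum_\alpha\partial^2_{B_\alpha}\log F\le\sum_{\alpha\le q'}\bar Q(B_\alpha).$$
In case (b) the right side is at most $q$, which proves the second inequality.

In case (a) we have $\operatorname{tr}\hat BD^{-1}B\le\|B\|^2/d$ and $\|\hat B\|^2\le2\|B\|^2$. Also $\sum_{\alpha\le q'}B_\alpha^2\preceq|J|I$, because the sum over a complete basis is $(|J|+1)I/2$ on $J\times J$. Hence
$$\Big\|\sum_{\alpha\le q'}\hat B_\alpha D^{-1}B_\alpha\Big\|\le\sqrt{2q|J|}/d .$$
It follows that $x=(E\|\bar s\|^2)^{1/2}$ satisfies $x^2\le2q/d+2x\sqrt{2q|J|}/d$. This gives the first inequality. ∎

**Theorem 3.1.** *Let $n\ge p$, and let $\mathcal H$ be a closed subgroup of $\mathcal T^+$ of codimension $q\ge1$. For every $\Sigma$,*
$$\Delta(\mathcal H,\Sigma)\le\frac{Cq}{n-p+\sqrt q}.$$
*As $p/n\to0$, we also have $\Delta(\mathcal H,\Sigma)\le(1+o(1))q/n$, uniformly in $\mathcal H$ and $\Sigma$.*

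**Proof.** By Lemma 2.1 we may take $\Sigma=I$. Write $A_{J\cdot J'}=A_{JJ}-A_{JJ'}A_{J'J'}^{-1}A_{J'J}$. For a partition of the indices into intervals, $\log|A|=\sum_J\log|A_{J\cdot J'}|$, and each summand is concave in $A$. Since $\mathcal F_{\mathcal H}\subset\mathcal F_{\mathcal H_J}$, Jensen's inequality gives
$$\Delta(\mathcal H,I)\le\sum_J\Delta_J,\qquad\Delta_J=-E\log|(\bar M)_{J\cdot J'}|,$$
where the bar in $\Delta_J$ refers to $\mathcal H_J$.

Put
$$\Omega=D_{JJ}^{-1/2}\bar Z_{J'J}^t\bar Z_{J'J}D_{JJ}^{-1/2},\qquad A_0=D_{JJ}^{-1/2}Z_{JJ}^tZ_{JJ}D_{JJ}^{-1/2}.$$
The block $Z_{J'J'}$ is $\mathcal H_J$-invariant. Therefore
$$(\bar M)_{J\cdot J'}=\bar M_{JJ}-\Omega\succeq\bar A_0 .$$
Now $-\log x=\{\rho_K(x)-x+1\}+\phi_K(x)$, and the function in braces is $K$-Lipschitz. Monotonicity of eigenvalues, (2.2), and Jensen's inequality for $\operatorname{tr}\phi_K$ give
$$\Delta_J\le\tfrac K2E\|\bar M_{JJ}-I\|^2+KE\operatorname{tr}\Omega+E\operatorname{tr}\phi_K(A_0). \tag{3.5}$$
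We have $\phi_K\le\rho$, and
$$\operatorname{tr}\rho(A_0)=\operatorname{tr}A_0-|J|-\sum_{j\in J}\log(z_{jj}^2/d_j)$$
has $L^2$ norm at most $C|J|$. Thus
$$E\operatorname{tr}\phi_K(A_0)\le C|J|\,P\{\lambda_{\min}(A_0)<1/K\}^{1/2}. \tag{3.6}$$

Let $a=\max_{j\in J}a_j$, so that $Z_{JJ}Z_{JJ}^t\sim W_{|J|}(a,I)$. Suppose that $|J|\le a/2$. Then $a/2\le d_j\le2a$ on $J$. For $K=100$, (F2) bounds (3.6) by $Cae^{-ca}$. Lemma 3.1 and (3.5) now give $\Delta_J\le Cq/a$.

Construct the partition from left to right. If the first unused index $j$ has $a_j\ge2\sqrt q$, take the next $\lfloor a_j/2\rfloor$ indices, or all remaining indices if there are fewer. Each value of $a$ is at most $2/3$ of the preceding one, and all are at least $\max(n-p,2\sqrt q)$. These blocks contribute at most $Cq/(n-p+\sqrt q)$ in total.

If indices remain, put them in one final block. Then $|J|<2\sqrt q$ and $n-p<2\sqrt q$. For this block, Jensen's inequality gives
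$$\Delta_J\le-E\log|A_0|\le C\sqrt q\le Cq/(n-p+\sqrt q).$$
This proves the first assertion.

For the second, use the single block $J=\{1,\dots,p\}$, so that $\Omega=0$. For fixed $K>1$, (F2) shows that (3.6) is $o(1/n)$ as $p/n\to0$. The first term of (3.5) is at most $(K+o(1))q/n$. Let $K\downarrow1$. ∎

## 4. Normal subgroups and the derived series

Call a set $\mathcal P\subset\{(i,j):1\le j\le i\le p\}$ a *staircase* if it contains the diagonal and
$$(i,j)\in\mathcal P,\ j\le l\le i\quad\Longrightarrow\quad(i,l),(l,j)\in\mathcal P .$$
Let $\mathcal H_{\mathcal P}$ consist of the $h\in\mathcal T^+$ for which $h-I$ vanishes on $\mathcal P$. This subgroup has codimension $|\mathcal P|$.

These are exactly the closed subgroups of $\mathcal T^{(1)}$ that are normal in $\mathcal T^+$. Indeed, conjugating by $\operatorname{diag}(t,\dots,t^p)$ and letting $t\downarrow0$ shows that such a subgroup is connected. Its Lie algebra is stable under diagonal conjugation, and so is spanned by matrix units. The span is an ideal exactly when the omitted positions form a staircase.

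Let $k_j$ be the number of positions of $\mathcal P$ in column $j$, and put
$$\lambda_j=p-j+1-k_j,\qquad v_i=\sum_{j:(i,j)\in\mathcal P}\frac1{d_j},\qquad V=\sum_iv_i=\sum_j\frac{k_j}{d_j}.$$
Obtain $W$ from $T$, and $Y$ from $Z$, by setting the entries outside $\mathcal P$ to zero. Then $W$ is a maximal invariant under $\mathcal H_{\mathcal P}$, and it agrees with $\Gamma Y$ on $\mathcal P$. With $\Lambda=\operatorname{diag}(\lambda_j)$,
$$E[M\mid Y]=A(Y),\qquad A(w)=D^{-1/2}(w^tw+\Lambda)D^{-1/2}.$$

We record a recursion for this matrix. Let $N_i=Y_{[i]}^tY_{[i]}+\Lambda_{[i]}$, where $[i]$ denotes the leading $i\times i$ block. Put $y_i=(y_{i1},\dots,y_{i,i-1})^t$ and $u_i=y_i^tN_{i-1}^{-1}y_i$, with $u_1=0$. The variable $u_i$ is independent of $y_{ii}$. Schur complements give
$$\frac{|N_i|}{|N_{i-1}|}=y_{ii}^2+\lambda_i(1+u_i),\qquad (N_l^{-1})_{ii}\le(N_i^{-1})_{ii}\le\frac{1+u_i}{y_{ii}^2+\lambda_i}\quad(l\ge i). \tag{4.1}$$
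The monotonicity in $l$ holds because the leading block of $N_l^{-1}$ is $\{N_{l-1}+\lambda_ly_ly_l^t/(y_{ll}^2+\lambda_l)\}^{-1}$.

For $0\le\lambda\le a$, put $x=(\chi_a^2+\lambda)/(a+\lambda)$ and $\kappa(a,\lambda)=-E\log x=E\rho(x)$. Then
$$c/a\le\kappa(a,\lambda)\le2/a,\qquad\kappa(a,\lambda)\sim a/(a+\lambda)^2\quad(a\to\infty), \tag{4.2}$$
uniformly in $\lambda$. The upper bound follows from $\kappa(a,\lambda)\le\kappa(a,0)\le2/a$, the lower from $E\rho(x)\ge(E|x-1|)^2/4$, and the equivalence from Taylor's formula.

**Theorem 4.1.** *For $n\ge p$ and every staircase $\mathcal P$, the quantity $\Delta(\mathcal H_{\mathcal P},\Sigma)$ does not depend on $\Sigma$. It equals*
$$\Delta_{\mathcal P}=\log|D|-E\log|Y^tY+\Lambda|,$$
*and $cV\le\Delta_{\mathcal P}\le4V$.*

**Proof.** The formula follows from Lemma 2.1 and normality. By (4.1),
$$\Delta_{\mathcal P}=-\sum_iE\log\{(y_{ii}^2+\lambda_i+\lambda_iu_i)/d_i\}.$$
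The function $\log\{1+\lambda_iu_i/(y_{ii}^2+\lambda_i)\}$ is convex in $y_{ii}^2$. Jensen's inequality, followed by $\log(1+tu)\ge t\log(1+u)$ for $0\le t\le1$, gives
$$\Delta_{\mathcal P}\le\sum_i\left\{\log\frac{d_i}{a_i+\lambda_i}+\kappa(a_i,\lambda_i)-\frac{\lambda_i}{a_i+\lambda_i}E\log(1+u_i)\right\}. \tag{4.3}$$
Since $a_i+\lambda_i=d_i-k_i+1$, the $i$th term is at most $(k_i+1)/a_i\le4k_i/d_i$.

For the lower bound, let $x_j$ be column $j$ of $\binom{Y}{\Lambda^{1/2}}$, and let $\Pi_j$ project onto the span of $x_{j+1},\dots,x_p$. Then
$$|Y^tY+\Lambda|=\prod_j\|(I-\Pi_j)x_j\|^2.$$
The later columns are independent of $x_j$ and vanish in coordinates $j$ and $p+j$. Hence
$$E\big[\|(I-\Pi_j)x_j\|^2\mid y_{jj}\big]=y_{jj}^2+p-j-\sum_{j<i<j+k_j}E(\Pi_j)_{ii}.$$
For each $i$ in this sum, the Cauchy–Schwarz inequality gives
$$E(\Pi_j)_{ii}\ge E\frac{y_{ii}^2}{\|x_i\|^2}\ge\frac{(Ey_{ii})^2}{d_i}\ge\frac{a_i^2}{(a_i+1)d_i}.$$
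The last step uses $E\chi_a\,E\chi_{a+1}=a$. Apply Jensen's inequality conditionally on $y_{jj}$, then $-\log(1-t)\ge t$ and $E(y_{jj}^2+p-j)^{-1}\ge1/d_j$. This yields
$$\Delta_{\mathcal P}\ge\sum_j\left\{\kappa(a_j,p-j)+\sum_{j<i<j+k_j}\frac{a_i^2}{(a_i+1)d_id_j}\right\}\ge cV. \tag{4.4}$$
∎

For $1\le k\le p$, write $\Delta_k$ for the value associated with the band $\mathcal P=\{(i,j):0\le i-j<k\}$. Taking the commutator subgroup doubles the width of the band, until the band is full. Thus $\mathcal T^{(l)}$ corresponds to $k=\min(2^{l-1},p)$.

**Theorem 4.2.** *For $1\le k\le p\le n$,*
$$\Delta_k\asymp k\log\Big(1+\frac p{n-p+k}\Big).$$
*In particular, $r_{n,p}=\Delta_p\asymp p^2/n$. As $k/p\to0$, $\Delta_k$ is asymptotic to the right side of (1.2), uniformly in $n\ge p$.*

**Proof.** Put $b=n-p$ and $s=p-j+1$. Then
$$V=\sum_{s=1}^p\frac{\min(k,s)}{b+2s-1}\asymp\sum_{s=1}^p\frac k{b+k+s}.$$
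Indeed, the terms with $s\ge k/2$ are comparable, and in either sum the earlier terms contribute at most a constant times those with $k/2\le s\le k$. This proves the order. The identity $\Delta_p=r_{n,p}$ holds because the full band corresponds to the trivial group.

Now let $k/p\to0$ and put $\sigma=\sqrt{\log(p/k)}$. Call $j$ *interior* if $j\ge k$ and $p-j+1>\sigma k$. There are at most $(\sigma+1)k$ other indices, and $k_j/d_j\le k/(b+k)$ for all $j$. By concavity of the logarithm,
$$V\ge ck\log\Big(1+\frac p{b+k}\Big)\ge\frac{ck^2}{b+k}\log(1+p/k).$$
The other indices therefore contribute at most $o(V)$ to (4.3). Their contribution to (4.4) is nonnegative.

For interior $j$, the $j$th term of (4.4) is $(1+o(1))ka_j/d_j^2$ by (4.2). To treat (4.3), note that $\log(1+y^tN^{-1}y)$ is convex in $N$, since $1/(y^tN^{-1}y)$ is concave. Also $EN_{i-1}\preceq D_{[i-1]}$. For interior $i$ it follows that
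$$E\log(1+u_i)\ge E\log\Big(1+\sum_{j<i}y_{ij}^2/d_j\Big)\ge(1-o(1))\frac{k-1}{d_i},$$
where we used $\log(1+t)\ge t-t^2/2$. The $i$th term of (4.3) is thus at most
$$\frac{k-1}{d_i}+\frac{a_i}{d_i^2}-\frac{(p-i)(k-1)}{d_i^2}+o(k/d_i)=(1+o(1))\frac{ka_i}{d_i^2}.$$
Since $a_j=b+s$ and $d_j=b+2s-1$, we conclude that
$$\Delta_k\sim k\int_0^p\frac{b+k+x}{(b+k+2x)^2}\,dx .$$
Here the integrand is at most $1/(b+k)$, so the unit intervals belonging to noninterior indices again contribute $o(V)$. Evaluating the integral gives the expression in (1.2). ∎

## 5. Minimax estimators attaining the bounds

Fix a staircase $\mathcal P$ and put $m=d_pV$. We have
$$p^2\ge m\ge\sum_j\frac{d_p}{d_j}\ge\sum_{s=1}^p\frac1{2s-1}\ge\frac12\log p. \tag{5.1}$$
If $n\ge2p$, then $m\ge|\mathcal P|/3$.

Our estimator has two components. The first uses a truncated version of the rule $U=A(W)^{-1}$, which is optimal at $\Sigma=I$, when a preliminary test accepts. Preliminary test estimators generally fail to be minimax; see [12] for the normal mean. The second component belongs to the class of [14]. Its gain depends only on the diagonal of $\Gamma$, and a small multiple of this gain will cover the excess risk of the first component everywhere.

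We first bound the cost of truncation.

**Lemma 5.1.** *For $K\ge1$, $E\operatorname{tr}\phi_K(A(Y))\le CK^{-1/3}V$.*

**Proof.** We have
$$\phi_K(x)\le\frac43\left\{\log\frac{K+1/x}{K+1}+\frac{x-1}{K+1}\right\}.$$
Both sides and their derivatives vanish at $1$, and the inequality follows by comparing second derivatives. Put $h_i=d_i(1+u_i)/(y_{ii}^2+\lambda_i)$. Hadamard's inequality, (4.1) and $EA(Y)=I$ give
$$E\operatorname{tr}\phi_K(A(Y))\le\frac43\sum_iE\log\frac{K+h_i}{K+1}. \tag{5.2}$$
Let $\mathcal R_i=\{j<i:(i,j)\in\mathcal P\}$ and $t_i=\sum_{j\in\mathcal R_i}(1+u_j)/y_{jj}^2$. By (4.1), the conditional mean of $u_i$ given the earlier rows is at most $t_i$. Let $j_0$ be the first index with $k_j>a_j/4$, or $p+1$ if there is none.

Suppose that $i\le\min(j_0,p)$ and $\mathcal R_i=\{l,\dots,i-1\}$ is nonempty. Then $i-l<k_l\le a_l/4$, so $\sum_{j\in\mathcal R_i}2/a_j\le2/3$. For $j<j_0$ we have $a_j\ge4$, and hence $Ey_{jj}^{-2}\le2/a_j$. Induction gives
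$$Et_i\le\sum_{j\in\mathcal R_i}6/a_j\le\min(2,12v_i).$$
Since $E(\chi_a^2+\lambda)^{-1}\le E(\chi^2_{a+\lambda})^{-1}$, for $i<j_0$ we obtain
$$Eh_i\le\frac{d_i(1+12v_i)}{d_i-k_i-1}\le1+4k_i/d_i+24v_i .$$
These indices contribute at most $CV/K$ to (5.2).

Suppose now that $j_0\le p$. The staircase property implies $t_{i+1}\le t_i+(1+u_i)/y_{ii}^2$. Conditioning on the earlier rows and on $y_{ii}$ gives
$$E(1+t_{i+1})^{1/3}\le E(1+t_i)^{1/3}\,E(1+y_{ii}^{-2})^{1/3}\qquad(i<p).$$
The last factor is at most $\{(a_i-1)/(a_i-2)\}^{1/3}$ if $a_i\ge3$, and is a finite constant if $a_i=2$. Multiply these bounds from $j_0$ onward and use $E(a/\chi_a^2)^{1/3}\le C$. We get
$$Eh_i^{1/3}\le C(a_{j_0}/a_i)^{1/3}\qquad(i\ge j_0).$$
As $\log(1+t)\le3t^{1/3}$, these indices contribute at most $CK^{-1/3}a_{j_0}$ to (5.2). Finally, $\mathcal P$ contains a triangle of side $k_{j_0}$ starting at $(j_0,j_0)$, so $V\ge k_{j_0}^2/(2d_{j_0})\ge a_{j_0}/64$. ∎

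We next define the test. Put $\omega_j=d_p/d_j$, $Y_0=EY$ and $\zeta=Y-Y_0$. For $\mathcal J\subset\mathcal P$ write
$$[X]_{\mathcal J}=\sum_{(i,j)\in\mathcal J}\omega_jx_{ij}^2 .$$
Let $\mathcal P_0$ be the diagonal. Denote by $\mathcal A_\tau$ the event that
$$[W-Y_0]_{\mathcal J}\le E[\zeta]_{\mathcal J}+\tau m\qquad\text{for }\mathcal J=\mathcal P_0\text{ and }\mathcal J=\mathcal P .$$
This event is determined by $W$ and known constants.

**Lemma 5.2.** *Let $1/m\le\tau\le1$. At $\Sigma=I$, $P(\mathcal A_\tau^c)\le C/(\tau^2m)$. There is an absolute constant $C_0$ such that, at every $\Sigma$,*
$$P\big(\mathcal A_\tau,\ [W-Y]_{\mathcal P}>C_0\sqrt\tau\,m\big)\le Ce^{-c\tau^2m}.$$

**Proof.** The $\zeta_{ij}$ are independent. By (F1), $Ee^{t\zeta_{ij}}\le e^{t^2/2}$. Consequently $Ee^{t\zeta_{ij}^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$, and moments of each fixed order are uniformly bounded. Chebyshev's inequality proves the first assertion.

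Put $\beta_i=\gamma_{ii}-1>-1$ and $\beta_i^-=\max(-\beta_i,0)$. Since $W=\Gamma Y$ on $\mathcal P$, we can write
$$w_{ij}-y_{ij}=\beta_i\zeta_{ij}+(2+\beta_i)\mu_{ij},$$
where $\mu_{ij}$ depends only on the rows of $Y$ before row $i$. Let $s_i=\min\{1,(1+\beta_i/2)^2\}$, so that $s_i\ge1-\beta_i^-$. Then
$$\begin{aligned}(w_{ij}-Ey_{ij})^2-\zeta_{ij}^2-\tfrac12(w_{ij}-y_{ij})^2&=2(1+\beta_i/2)^2(\zeta_{ij}+\mu_{ij})^2-2\zeta_{ij}^2\\&\ge2s_i(\mu_{ij}^2+2\mu_{ij}\zeta_{ij})-2\beta_i^-\zeta_{ij}^2 .\end{aligned} \tag{5.3}$$

Put $B=d_p\sum_i(\beta_i^-)^2$. Outside an event of probability $Ce^{-c\tau^2m}$, the following hold for both choices of $\mathcal J$:

1. $\sum_{\mathcal J}\omega_js_i(\mu_{ij}^2+2\mu_{ij}\zeta_{ij})\ge-\tau m$;
2. $\sum_{\mathcal J}\omega_j\beta_i^-\zeta_{ij}^2\le2\sum_{\mathcal J}\omega_j\beta_i^-+\tau m$;
3. $[\zeta]_{\mathcal J}\ge E[\zeta]_{\mathcal J}-\tau m$;
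4. $\sum_i\omega_i(\beta_i^-)^2y_{ii}^2\ge B/4-\tau m$.

To see this, denote the four left sides by $X_1,\dots,X_4$ and apply Markov's inequality to the following bounds. Conditioning row by row gives $Ee^{-X_1/2}\le1$. The bound on $Ee^{t\zeta_{ij}^2}$ gives $Ee^{X_2/4}\le\exp(\frac12\sum_{\mathcal J}\omega_j\beta_i^-)$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $Ee^{-t(X_3-EX_3)}\le e^{Ct^2m}$ for $t\ge0$. Finally, $Ee^{-t\chi_a^2}\le e^{-at/2}$ for $0\le t\le1$ gives $Ee^{-X_4}\le e^{-B/4}$.

On $\mathcal A_\tau$, inequalities 1–3 and (5.3) imply
$$\tfrac12[W-Y]_{\mathcal J}\le6\tau m+4\sum_{\mathcal J}\omega_j\beta_i^-. \tag{5.4}$$
First take $\mathcal J=\mathcal P_0$. We have $w_{ii}-y_{ii}=\beta_iy_{ii}$ and $\sum_i\omega_i^2\le2d_p$. Inequality 4 and the Cauchy–Schwarz inequality give $B/8\le7\tau m+4\sqrt{2B}$. Since $\tau m\ge1$, it follows that $B\le C\tau m$.

Next take $\mathcal J=\mathcal P$. Two columns $j\le l$ of $\mathcal P$ share a row only if $(l,j)\in\mathcal P$, and they share at most $p-l+1\le d_l$ rows. Expanding the square therefore gives $\sum_iv_i^2\le2V$. Hence
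$$\sum_{\mathcal P}\omega_j\beta_i^-=d_p\sum_iv_i\beta_i^-\le\sqrt{2mB}\le C\sqrt\tau\,m .$$
Substitution in (5.4) completes the proof. ∎

The second component uses logarithmic shrinkage, a device found in [5,4]. Dominance within the $\mathcal T^{(1)}$-invariant class is due to [14]. We need a quantitative form of it. Put
$$x_j=\log(w_{jj}^2/a_j)=\theta_j+\xi_j,\qquad\theta_j=\log\gamma_{jj}^2,\qquad\xi_j=\log(z_{jj}^2/a_j),$$
and define
$$U_2=I-\frac{\operatorname{diag}(x_1,\dots,x_p)}{1+d_p\|x\|^2}.$$
The usual log-chi-square moments satisfy $E\xi_j^8\le Ca_j^{-4}$. Thus $\|\xi\|^2$ has $L^4$ norm at most $CV$.

**Lemma 5.3.** *If $\sum_jd_p/d_j\ge3$, then, for every $\Sigma$,*
$$G(\delta_{U_2},\Sigma)\ge\frac c{d_p(m+d_p\|\theta\|^2)} .$$

**Proof.** Put $\Theta=1+d_p\|x\|^2$ and $\psi_j=-x_j/\Theta$. Then $|\psi_j|\le1/2$, so $\rho(1+\psi_j)\le\psi_j^2$. Integration by parts gives $E[(z_{jj}^2-a_j)\psi_j]=2E[\partial\psi_j/\partial x_j]$. The off-diagonal entries of $Z$ are independent of $x$. Therefore (2.1) gives
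$$\begin{aligned}-G(\delta_{U_2},\Sigma)&\le E\sum_j\Big(\frac2{d_j}\frac{\partial\psi_j}{\partial x_j}+\psi_j^2\Big)\\&\le E\Big(-\frac{2\sum_jd_j^{-1}}\Theta+\frac{5\|x\|^2}{\Theta^2}\Big)\le-E\frac1{d_p\Theta}.\end{aligned}$$
Now use Jensen's inequality and $E\Theta\le C(m+d_p\|\theta\|^2)$. ∎

**Theorem 5.1.** *Let $n\ge p$, let $\mathcal P$ be a staircase, and let $\Sigma_0$ be positive definite. There is an $\mathcal H_{\mathcal P}$-invariant estimator $\delta$ such that*
$$G(\delta,\Sigma)\ge0\ \text{ for all }\Sigma,\qquad G(\delta,\Sigma_0)\ge(1-Cm^{-1/17})\Delta_{\mathcal P}.$$
*Consequently $\Delta^*(\mathcal H_{\mathcal P},\Sigma_0)/\Delta_{\mathcal P}\to1$ as $p\to\infty$, uniformly in $n\ge p$, $\mathcal P$ and $\Sigma_0$.*

**Proof.** By normality we may take $\Sigma_0=I$. For bounded $m$, the estimator $\delta^{JS}$ suffices after increasing $C$. We therefore assume that $m$ exceeds a large absolute constant. By (5.1), Lemma 5.3 then applies.

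Set
$$\varepsilon=m^{-1/17},\qquad K=\varepsilon^{-3},\qquad\tau=\varepsilon^8,\qquad g(w)=\operatorname{tr}\rho_K(A(w)),$$
and let $\mathcal A=\mathcal A_\tau\cap\{\|x\|^2\le V/\varepsilon\}$. Define
$$U_1=\begin{cases}f_K(A(W))&\text{on }\mathcal A\cap\{g(W)\ge10C_0\varepsilon V\},\\ I&\text{otherwise,}\end{cases}$$
and
$$\delta=(1-\varepsilon)\delta_{U_1}+\varepsilon\delta_{U_2}. \tag{5.5}$$
Both $U_1$ and $U_2$ depend only on $W$, so $\delta$ is invariant. By convexity of the loss,
$$G(\delta,\Sigma)\ge(1-\varepsilon)G(\delta_{U_1},\Sigma)+\varepsilon G(\delta_{U_2},\Sigma). \tag{5.6}$$

*Minimaxity.* Put $X(w)=\binom w{\Lambda^{1/2}}D^{-1/2}$, so that $A(w)=X(w)^tX(w)$. For $U=f_K(A(W))$, (2.2) gives $\|X(W)(U-I)\|^2\le2Kg(W)$. Write $e=\|X(Y)-X(W)\|$, so that $e^2=[W-Y]_{\mathcal P}/d_p$. Expanding $X(Y)$ about $X(W)$ gives
$$\ell(U,A(Y))\le-g(W)+2e\sqrt{2Kg(W)}+Ke^2\le-\tfrac12g(W)+5Ke^2 .$$
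Let $\mathcal B=\mathcal A\cap\{[W-Y]_{\mathcal P}>C_0\sqrt\tau\,m\}$. Since $K\sqrt\tau=\varepsilon$, we have $\ell(U_1,A(Y))\le0$ outside $\mathcal B$. Conditioning (2.1) on $Y$ yields
$$-G(\delta_{U_1},\Sigma)\le\frac{5K}{d_p}E\big(1_{\mathcal B}[W-Y]_{\mathcal P}\big).$$
On $\mathcal A$,
$$[W-Y]_{\mathcal P}\le4m+2[\zeta]_{\mathcal P},\qquad m+d_p\|\theta\|^2\le3m/\varepsilon+2d_p\|\xi\|^2 .$$
The two right sides have $L^4$ norms at most $Cm$ and $Cm/\varepsilon$. Hölder's inequality and Lemma 5.2, with $\tau^2m=1/\varepsilon$, give
$$-d_p(m+d_p\|\theta\|^2)\,G(\delta_{U_1},\Sigma)\le CK\varepsilon^{-1}m^2P(\mathcal B)^{1/2}\le C\varepsilon^{-38}e^{-c/\varepsilon}.$$
By (5.6) and Lemma 5.3,
$$d_p(m+d_p\|\theta\|^2)\,G(\delta,\Sigma)\ge c\varepsilon-C\varepsilon^{-38}e^{-c/\varepsilon}.$$
For $m$ above an absolute constant this is positive, simultaneously for all $\Sigma$.

*Gain at the identity.* Here $W=Y$. Writing $g=g(Y)$, we have
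$$G(\delta_{U_1},I)\ge Eg-10C_0\varepsilon V-E(g1_{\mathcal A^c}).$$
Lemma 5.1 gives $Eg\ge\Delta_{\mathcal P}-C\varepsilon V$, and Theorem 4.1 gives $Eg\le4V$. Lemma 5.2 and Markov's inequality give $P(\mathcal A^c)\le C\varepsilon$.

The gradient of $X\mapsto\operatorname{tr}\rho_K(X^tX)$ is $2X\rho_K'(X^tX)$. By (2.2), the square root of this function is $\sqrt{2K}$-Lipschitz. Represent each $y_{jj}$ as the length of a standard normal vector. Then (F1) gives $\operatorname{Var}\sqrt g\le2K/d_p=2KV/m$. Hence
$$E(g1_{\mathcal A^c})\le2(Eg)P(\mathcal A^c)+2\operatorname{Var}\sqrt g\le C\varepsilon V .$$
Since $V\le C\Delta_{\mathcal P}$, (5.6) gives the required gain. The last assertion follows from (5.1). ∎

Theorems 4.2 and 5.1 prove (1.2). We finally show that both parts of Theorem 3.1 are sharp among minimax estimators.

**Corollary 5.1.** *Let $n\ge p$.*

*(i) There is an absolute constant $q_0$ such that, for $q_0\le q\le p(p+1)/2$ and every $\Sigma$,*
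$$\sup_{\operatorname{codim}\mathcal H\le q}\Delta^*(\mathcal H,\Sigma)\asymp\sup_{\operatorname{codim}\mathcal H\le q}\Delta(\mathcal H,\Sigma)\asymp\frac q{n-p+\sqrt q},$$
*where the suprema are over closed subgroups of $\mathcal T^+$.*

*(ii) If $p\to\infty$ and $p/n\to0$, then $\Delta^*(\mathcal H_{\mathcal P},\Sigma)\sim|\mathcal P|/n$, uniformly over staircases $\mathcal P$ and over $\Sigma$.*

**Proof.** The upper bounds follow from Theorem 3.1, since its bounds increase with $q$.

For (i), take the largest $s$ with $s(s+1)/2\le q$, and let $J$ consist of the last $s$ indices. The subgroup $\mathcal H=\{h:h_{JJ}=I\}$ has codimension $s(s+1)/2$. We have $T_{JJ}=\Gamma_{JJ}Z_{JJ}$, which is the Cholesky factor of an $s$-dimensional Wishart matrix with $n'=n-p+s$ degrees of freedom. The matrices $D$ and $M$ of that problem are $D_{JJ}$ and $M_{JJ}$. By (2.1), the $\mathcal H$-invariant rule $U=\operatorname{diag}(I,U'(T_{JJ}))$ has the same gain as $U'$ has in the smaller problem.

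Choose $U'$ by Theorem 5.1, with the full staircase and target $\Gamma_{JJ}\Gamma_{JJ}^t$. For $q_0$ large, the resulting estimator is minimax and its gain at $\Sigma$ is at least
$$r_{n',s}/2\asymp s^2/(n-p+s)\asymp q/(n-p+\sqrt q).$$

For (ii), (4.2) and (4.4) give $\Delta_{\mathcal P}\ge(1-o(1))|\mathcal P|/n$. Apply Theorem 5.1. ∎

## 6. Concluding remarks

For the commutator subgroup, $U_1$ and $U_2$ are diagonal. The estimator (5.5) then has the form $T_1\Phi(T_0)T_1^t$ of [14], where $S=T_1T_0T_1^t$ is the $LDL^t$ decomposition and $\Phi$ is diagonal. Thus that class already attains, asymptotically, the largest gain permitted by its invariance. If $p\to\infty$ and $p/n\to y\in(0,1)$, this gain tends to
$$\frac14\log\frac{1+y}{1-y}+\frac y{2(1+y)},$$
while the minimax risk has order $p$.

Since $r_{n,p}\asymp p^2/n$ and $\sqrt q\le p$, Theorem 3.1 implies $\Delta(\mathcal H,\Sigma)/r_{n,p}\le C\sqrt q/p$. Removing a fixed fraction of the minimax risk, even at one matrix, therefore requires giving up a fixed fraction of the dimensions of $\mathcal T^+$. By Theorems 4.2 and 5.1, this takes $\log_2p-O(1)$ steps along the derived series. At the end of the series, Theorem 5.1 gives an exactly minimax estimator whose risk at a prescribed matrix is $o(r_{n,p})$ as $p\to\infty$, uniformly in $n\ge p$.

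We have not optimized the constants or the exponent $1/17$, and the construction is not intended for small $p$. We also do not know whether $\Delta^*/\Delta\to1$ uniformly over all connected closed subgroups of $\mathcal T^{(1)}$, without the assumption of normality.
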